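# Critical Networks of Planar Euclidean Multifacility Minimax Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smallest circle covering a finite planar set is determined by two or three of its points. We prove the corresponding theorem for the unconstrained weighted multifacility minimax location problem in the Euclidean plane. A network of links between facilities is called critical if, for some weights and some positions of the existing facilities, deleting any link lowers the optimal value. For almost all weights, a problem with positive value has a unique optimal dual solution, and its support is critical. We characterize the critical networks by a connectivity condition and two counting conditions, and we recognize them in deterministic polynomial time. The characterization follows from a min-max formula for the number of independent stresses of a generic rubber band configuration, valid when no two vertices separate a new facility from the existing ones.

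**Key words:** Minimax Location Problems, Duality, Optimality Conditions, Rubber Band Configurations, Combinatorial Rigidity.

## 1 Introduction

In a multifacility minimax location problem, several new facilities are linked to each other and to existing facilities, and the largest weighted length of a link is to be minimized. Usually only some of the links are responsible for the optimal value, and the classical exact methods rest on knowing which patterns these links can form. For one new facility in the Euclidean plane there are two or three of them (see [7]). For several new facilities they form a single path if distances are rectilinear in the plane or are measured on a tree (see [6, 9]).

For several new facilities and Euclidean distances, dual problems were given by Elzinga, Hearn and Randolph [8] and by Wanka and Wilfer [19]. The optimality conditions in [19] are formulated on the index sets of those links whose dual vectors do not vanish, and these vectors are interpreted as forces. This raises the question of which index sets can occur. For $m$ new facilities in the plane, Helly's theorem shows that $2m+1$ links suffice, but it says nothing about their arrangement.

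We answer this question for the unconstrained problem in the Euclidean plane. Let $T$ be the set of existing facilities. For a set $X$ of facilities, let $b(X)$ be the number of links inside $X$ plus the number of connected groups of new facilities that $X$ cuts off from $T$. Theorem 4.2 states that the minimal networks which can determine an optimal value are the paths between two existing facilities, together with the subdivisions of those networks in which every non-empty set of new facilities has at least three neighbours and
$$b(X)\le 2|X|-3\quad(|X|\ge2),\qquad b(X)\le 2|X\setminus T|+1\quad(X\supseteq T).$$
Under the same connectivity assumption, Theorem 4.1 determines the least possible dimension of the set of optimal dual solutions when every link carries a force. Theorem 4.3 gives a polynomial-time test for the networks of Theorem 4.2.

The closest earlier results belong to rigidity theory. Pollaczek-Geiringer [15] and Laman [12] characterized the graphs without self-stress in a generic planar position, and Lovász and Yemini [14] gave the rank formula. These theorems do not apply here. Optimal locations are in equilibrium under positive forces, so they are rubber band configurations [13, 18], also called spider webs [3], and in general they lie on a proper algebraic subvariety. Example 4.1 shows that this changes the answer.

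Stresses of maximal rank and positive semidefinite stresses in generic position are treated in the theory of global rigidity [1, 5, 10, 11]. That theory concerns rigid frameworks, whereas a critical network with fewer than $2m+1$ links is infinitesimally flexible in its optimal position. Special positions with a unique stress were constructed in [17] for minimal isostatic pinned graphs, without prescribed signs. The forces that some web under tension can support were studied in [2], where the graph may be chosen freely.

We use parallel redrawings (see [20]), the limits of rubber band configurations from [13], and the idea of differentiating a stress at a generic point, which is familiar from [4, 10]. After the preliminaries in Section 2, we analyse typical rubber band configurations in Section 3 and return to the location problem in Section 4.

## 2 Preliminaries

### 2.1 Networks, stresses and bridges

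We identify $\mathbb R^2$ with $\mathbb C$. Dimensions are real unless indicated otherwise. A *network* is a finite simple graph $G=(V,E)$ whose vertex set is partitioned into a set $N$ of $m\ge1$ new facilities and a set $T$ of existing facilities. Every new facility is incident with a link, and no link has both ends in $T$. For $U\subseteq N$, let $\partial U$ be the set of neighbours of $U$ outside $U$. We call $G$ *3-anchored* if $|\partial U|\ge3$ for all non-empty $U\subseteq N$.

We orient the links arbitrarily and write $y_e=y_j-y_k$ for $y\in\mathbb C^V$ and $e=jk$. Given a configuration $x\in\mathbb C^V$, the *pair load* $\ell_{jk}\in\mathbb C^V$ has the entry $x_j-x_k$ at $j$, the entry $x_k-x_j$ at $k$, and zeros elsewhere. A vector $\omega\in\mathbb R^E$ is a *stress* if $\sum_e\omega_e\ell_e$ vanishes on $N$, and a *self-stress* if this sum vanishes on $V$. The dimension of the space of stresses is denoted by $s(x)$. We call $x$ *taut* if all $x_e\ne0$ and $x$ has a strictly positive stress.

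If $x$ is taut, every new facility is connected to $T$. Hence, for all $\omega>0$ and $p\in\mathbb C^T$, there is a unique configuration $x(\omega,p)$ that equals $p$ on $T$ and has the stress $\omega$. Its coordinates are rational functions of $(\omega,p)$ over $\mathbb Q$, and the maximum principle gives
$$x(U)\subseteq\operatorname{conv}x(\partial U)\qquad(U\subseteq N).\tag{1}$$

**Remark 2.1.** Fix the positions on $\partial U$. Give the coefficient $1$ to the links of a path and $\varepsilon\downarrow0$ to all other links meeting $U$. By (1) the equilibrium positions stay bounded, so their limit points satisfy the equilibrium equations of the path alone. If the path leads inside $U$ from $u\in U$ to $a\in\partial U$, then $x_u\to x_a$. If it joins $a,a'\in\partial U$ through $U$, then $\sum\omega_e\ell_e$, taken over the links meeting $U$, tends to a positive multiple of $\ell_{aa'}$. The same argument applies to several disjoint paths at once.

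Now fix a taut $x$ and a positive stress $\omega$. We multiply vectors in $\mathbb C^E$ componentwise and use the Hermitian product $\langle a,b\rangle=\sum_e\omega_e|x_e|^2a_e\bar b_e$. Set
$$Y=\{(y_e/x_e)_{e\in E}:y\in\mathbb C^V\},\qquad Y_0=\{(y_e/x_e)_{e\in E}:y\in\mathbb C^V,\ y|_T=0\}.$$
For a subspace $Z$ and $C\subseteq E$, we write $Z_{\mathbb R}$ for the real vectors in $Z$, $Z|_C$ for the space of restrictions to $C$, and $Z[C]$ for the vectors of $Z$ supported in $C$. Vectors on $C$ are extended by zero. Define
$$S=(Y_0^\perp)_{\mathbb R},\qquad S_0=(Y^\perp)_{\mathbb R},\qquad P=(Y_0)_{\mathbb R}.$$
Then $\sigma\omega$ is a stress exactly when $\sigma\in S$, and a self-stress exactly when $\sigma\in S_0$. The map $q\mapsto(q_e/x_e)$ identifies $P$ with the space of *parallel displacements*
$$\Pi=\{q\in\mathbb C^V:\ q|_T=0,\ q_e\in\mathbb Rx_e\text{ for all }e\in E\}.$$
The vectors $\mathbf 1$ and $(\bar x_e/x_e)$ belong to $Y\cap Y_0^\perp$. We will often use that
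$$\mathbf 1\in S,\qquad S\perp P,\qquad S_0\perp\mathbf 1.\tag{2}$$

**Lemma 2.1.** *For every complex subspace $Z\subseteq\mathbb C^C$, the orthogonal complement of $\operatorname{Im}Z=\{\operatorname{Im}z:z\in Z\}$ in $\mathbb R^C$ is $(Z^\perp)_{\mathbb R}$, and*
$$\dim Z_{\mathbb R}-\dim(Z^\perp)_{\mathbb R}=2\dim_{\mathbb C}Z-|C|.$$

*Proof.* For real $a$ we have $\langle\operatorname{Im}z,a\rangle=\operatorname{Im}\langle z,a\rangle$. Since $iZ=Z$, this gives the first assertion. The second is the rank-nullity formula for $\operatorname{Im}:Z\to\mathbb R^C$. ∎

Taking $Z=Y_0$, we obtain
$$s(x)-\dim\Pi=|E|-2m.\tag{3}$$

Let $X\subseteq V$. A component of $G-X$ is *enclosed* if it contains no existing facility. An *$X$-bridge* is either a single link with both ends in $X$ or the set of all links meeting an enclosed component of $G-X$. Let $b(X)$ be the number of $X$-bridges and $E(X)$ their union. The *load* of a bridge $B$ is $\ell_B=\sum_{e\in B}\omega_e\ell_e$. It is supported in $X$. We put
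$$\operatorname{ex}(X)=b(X)-2|X|+3\quad(|X|\ge2),\qquad \operatorname{ex}_0(X)=b(X)-2|X\setminus T|\quad(X\supseteq T).$$

**Lemma 2.2.** *Let $x$ be taut, and consider the real vectors that are constant on each $X$-bridge and zero outside $E(X)$. If $|X|\ge2$, those in $S_0$ form a space of dimension at least $\operatorname{ex}(X)$. If $X\supseteq T$, those in $S$ form a space of dimension at least $\operatorname{ex}_0(X)$.*

*Proof.* We may assume $b(X)\ge1$. By (1), the points of $x(X)$ do not all coincide. Bridge loads have zero sum and zero moment, so they lie in a space of dimension $2|X|-3$. Every linear dependence among them gives an element of $S_0$. For an element of $S$, the dependence need only hold in the $2|X\setminus T|$ coordinates of $X\setminus T$. ∎

### 2.2 The location problem and its dual

An *instance* on $G$ consists of distinct points $p_i$, $i\in T$, and weights $w_e>0$, $e\in E$. The location problem and its dual are
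$$(P^M)\qquad\inf_{x\in\mathbb C^V,\ x|_T=p}\ \max_{e\in E}w_e|x_e|,$$
$$(D^M)\qquad\sup\Big\{\sum_{i\in T}\operatorname{Re}\big(\bar p_i(\operatorname{div}z)_i\big):\ z\in\mathbb C^E,\ (\operatorname{div}z)|_N=0,\ \sum_{e\in E}\frac{|z_e|}{w_e}\le1\Big\}.$$
Here a link $e=jk$ contributes $z_e$ to $(\operatorname{div}z)_j$ and $-z_e$ to $(\operatorname{div}z)_k$. The infimum is attained. In our notation, Theorems 4.1 and 4.2 of [19] read as follows.

**Theorem 2.1.** (strong duality and optimality conditions) *Both problems have the same value, and $(D^M)$ has an optimal solution. If the value is positive, then a feasible $x$ and a vector $z$ are both optimal if and only if $\sum_e|z_e|/w_e=1$ and $z_e=\omega_ex_e$ for a stress $\omega\ge0$ supported on the links at which $\max_ew_e|x_e|$ is attained.*

**Definition 2.1.** An instance is *irreducible* if deleting any link lowers its optimal value. A network is *critical* if it carries an irreducible instance.

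The optimal value depends continuously on the data, so the irreducible instances on a critical network form a non-empty open set.

**Lemma 2.3.** *(a) A network is critical if and only if it has a taut configuration with $s(x)=1$.*

*(b) Fix $G$ and $p$ such that the optimal value is positive. The support of every extreme optimal dual solution is a critical network. For almost all weights, the optimal dual solution is unique.*

*Proof.* Let $x$ be optimal for an instance of positive value. The optimal dual solutions correspond to the rays of the cone of non-negative stresses supported on the links attaining the maximum. By strong duality, a link can be deleted without lowering the value exactly when some optimal dual solution vanishes on it. So the instance is irreducible exactly when every non-zero element of this cone is positive on all of $E$. This means that all links attain the maximum, $x$ is taut and $s(x)=1$.

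Conversely, given a taut $x=x(\omega,p)$ with $s(x)=1$, we may perturb $p$ to make its points distinct. The weights $w_e=1/|x_e|$ then make $x$ optimal. This proves (a).

On the support $H$ of an extreme ray, the stress is unique up to a factor. Hence the instance restricted to $H$ is irreducible and has the same value. Two extreme rays give two such supports $H,H'$ and a link $e\in H\setminus H'$. Any increase of $w_e$ raises the value on $H$, because the dual constraint becomes slack, and leaves the value on $H'$ unchanged. For fixed $H,H',e$ and fixed other weights, this situation therefore occurs for at most one $w_e$. Fubini's theorem gives (b). ∎

## 3 Stresses of typical taut configurations

We write $\mathbb Q(x)$ for the field generated by the real coordinates of $x$, and $\operatorname{td}(x)$ for its transcendence degree.

**Definition 3.1.** A taut configuration $x$ is *typical* if no three of its points are collinear and it has a positive stress $\omega$ such that the entries of $\omega$ and the coordinates of $p=x|_T$ are algebraically independent over $\mathbb Q$.

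A network with a typical configuration is 3-anchored by (1). The coordinates of a typical configuration need not be algebraically independent.

**Lemma 3.1.** *(a) Every 3-anchored network has typical configurations, and they minimize $s(x)$ among its taut configurations.*

*(b) If $x$ is taut and has no three collinear points, then $\operatorname{td}(x)+s(x)\le|E|+2|T|$, with equality if and only if $x$ is typical.*

*Proof.* (a) We argue as in [13]. By Menger's theorem, any three vertices are joined to $T$ by three disjoint paths. By Remark 2.1, they are not collinear in $x(\omega,p)$ for suitable parameters, and hence for all algebraically independent parameters. At such parameters the matrix of the stress equations also has maximal rank.

(b) The stress space has a basis over $\mathbb Q(x)$. So a positive stress $\omega$ has transcendence degree at most $s(x)$ over $\mathbb Q(x)$, and equality holds for a suitable one. It remains to note that $\mathbb Q(x,\omega)=\mathbb Q(\omega,p)$. ∎

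For the rest of this section, $x$ is typical. Two vertices $u,v$ are *linked* if $q_u-q_v\in\mathbb R(x_u-x_v)$ for all $q\in\Pi$. A set $K$ of at least two vertices is *rigid* if every $q\in\Pi$ has on $K$ the form $c+\tau x$, with $c\in\mathbb C$ and $\tau\in\mathbb R$. As no three points are collinear, a set is rigid exactly when its vertices are pairwise linked.

The maximal rigid sets are called *bodies*. Two bodies share at most one vertex. The body containing $T$ is the *root*
$$K_0=\{v\in V:q_v=0\text{ for all }q\in\Pi\}.$$

**Lemma 3.2.** *(a) If $u,v$ are linked, non-adjacent and not both in $T$, then $x$ is typical for $G+uv$. The space $\Pi$ is unchanged, and $s(x)$ increases by one.*

*(b) The coordinates of $x|_A$ are algebraically independent for every rigid set $A$.*

*Proof.* (a) The space $\Pi$ is unchanged by definition, so $s(x)$ increases by one by (3). Adding a large multiple of $\omega$ to a stress that is positive on $uv$ gives a positive stress. Now apply Lemma 3.1(b).

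(b) Let $\mathcal T\subseteq\mathbb C^V$ be the image of the differential of $(\omega,p)\mapsto x(\omega,p)$. Differentiating the equilibrium equations shows that $y\in\mathcal T$ if and only if $(y_e/x_e)\in\mathbb R^E+Y_0^\perp$. The orthogonal complement of this sum with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$ is $iP$. With $\mathcal E(y,y')=\operatorname{Re}\sum_e\omega_ey_e\overline{y'_e}$, we thus have
$$\mathcal T=\{y:\mathcal E(y,iq)=0\text{ for all }q\in\Pi\}.$$
Let $\varphi$ be a real linear functional that vanishes on $\mathcal T$ and depends only on $y|_A$. Then $\varphi=\mathcal E(\cdot,iq)$ for some $q\in\Pi$. On $A$, the vector $iq$ agrees with some $c+c'x$, where $c,c'\in\mathbb C$, and $c+c'x\in\mathcal T$. Therefore $\mathcal E(iq,iq)=\varphi(iq)=0$, so $q=0$ and $\varphi=0$. Hence the map $(\omega,p)\mapsto x|_A$ has a surjective differential, and the Jacobian criterion gives the claim. ∎

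The next lemma shows that a part of the network attached along a rigid set is independent of the rest.

**Lemma 3.3.** *Let $U\subseteq N$ be non-empty and connected, and suppose that $A=\partial U$ is rigid. Let $B$ be the set of links meeting $U$, and let $G_U$ be the network with links $B$, new facilities $U$ and existing facilities $A$.*

*(a) The configuration $x|_{U\cup A}$ is typical for $G_U$.*

*(b) If $u\in U$ and $v\notin U\cup A$ are linked, then $A\cup\{u,v\}$ is rigid.*

*Proof.* By Lemma 3.2(a), we may assume that every pair in $A$ not contained in $T$ is a link. Choose $\omega$ as in Definition 3.1, and put $x'=x|_{V\setminus U}$. A Schur complement of a weighted Laplacian is again a weighted Laplacian. Thus
$$\sum_{e\in B}\omega_e\ell_e=\sum_{\{a,a'\}\subseteq A}\kappa_{aa'}\ell_{aa'},$$
where the $\kappa_{aa'}\ge0$ are rational functions of $\omega|_B$. So $x'$ is the equilibrium configuration of $G-U$ for the coefficients $\omega'=\omega+\kappa$, where pairs inside $T$ are ignored. The parameters $(\omega',\omega|_B,p)$ generate the same field as $(\omega,p)$ and are equally many. Consequently $\omega|_B$ is algebraically independent over $\mathbb Q(x')$. Together with Lemma 3.2(b), this proves (a).

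For (b), note that the parallel displacements of $G-U$ have a basis over $\mathbb Q(x')$. Each has the form $c+\tau x$ on $A$, and extending it to $U$ by this formula gives an element of $\Pi$.

Suppose that $A\cup\{v\}$ is not rigid. Then $d=q_v-c-\tau x_v\ne0$ for some basis element $q$. As $u$ and $v$ are linked, $x_u$ lies on the line $x_v+\mathbb Rd$, which is defined over $\mathbb Q(x')$. By algebraic independence, the equilibrium position of $u$ lies on this line for all positive coefficients on $B$, with $x'$ fixed. By Remark 2.1 the line contains $x(A)$. This is impossible because $|A|\ge3$.

So $A\cup\{v\}$ is rigid. By Lemma 3.2(b) and the independence of $\omega|_B$, the coordinates of $x_v$ are algebraically independent over $\mathbb Q(x|_{U\cup A})$. The elements of $\Pi$ supported in $U$ have a basis over this field. If a basis element had $q_u\ne0$, then $x_v$ would lie on the line $x_u+\mathbb Rq_u$, a contradiction. Finally, every $q\in\Pi$ differs from the above extension of $q|_{V\setminus U}$ by an element supported in $U$. Hence $q_u=c+\tau x_u$. ∎

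In particular, if $K$ is a body and $U$ is an enclosed component of $G-K$, then
$$\text{every vertex linked with a vertex of }U\text{ belongs to }U\cup\partial U.\tag{4}$$
Otherwise Lemma 3.3(b) would place a vertex of $U$ in $K$.

The following relation between stresses and parallel displacements is our main tool.

**Lemma 3.4.** (product relation) *Let $\omega$ be as in Definition 3.1, let $W=S_0\oplus P$, and let $C\subseteq E$.*

*(a) If $\sigma\in S_0[C]$ and $t\in(Y|_C)_{\mathbb R}$, then $\sigma t\in W$.*

*(b) If $t\in P[C]$ and $\varrho\in\mathbb R^C$ is orthogonal to $Y_0[C]$, then $\varrho t\in W$.*

*In particular, $\sigma t\in W$ for all $\sigma\in S$ and $t\in P$.*

*Proof.* Vary $(\omega,p)$ smoothly and write $\dot x_e/x_e=a_e+i\theta_e$ with $a,\theta\in\mathbb R^E$. The possible first-order variations are described by
$$a+i\theta\in Y,\qquad \dot\omega/\omega+a+i\theta\in Y_0^\perp.$$
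Since $\dot\omega$ is otherwise unrestricted, the vectors $\theta$ that occur form the space $\operatorname{Im}Y\cap\operatorname{Im}(Y_0^\perp)$. By Lemma 2.1, its orthogonal complement is $W$. So it suffices to show that the products in (a) and (b) are orthogonal to every such $\theta$.

The self-stresses supported in $C$ form the kernel of a matrix whose entries are rational functions of $(\omega,p)$ over $\mathbb Q$. Its rank is constant near our parameters. Hence $\sigma\omega$ extends to a smooth family of self-stresses $\tilde\omega$ supported in $C$. The forces $\tilde\omega_ex_e$ have zero divergence, and so has their derivative. Dividing this derivative by $\omega_ex_e$ gives an element of $Y^\perp[C]$ with imaginary part $\sigma\theta$. Pairing it with $t$ and taking imaginary parts yields $\langle\sigma t,\theta\rangle=0$.

In the same way, $t\in P[C]$ extends to a smooth family of real vectors $\tilde t$ supported in $C$ that represent parallel displacements. The derivative of $\tilde t_ex_e$, divided by $x_e$, is an element of $Y_0[C]$ with imaginary part $t\theta$. Pairing it with $\varrho$ yields $\langle\varrho t,\theta\rangle=0$. ∎

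**Lemma 3.5.** *If $s(x)=1$, then $\operatorname{ex}_0(K_0)\ge1$, and $\operatorname{ex}(K)\ge0$ for every body $K\ne K_0$.*

*Proof.* Let $\omega$ be a positive stress of $G$, let $K$ be a body, and let $u,v\in K$ be distinct and not both in $T$. We claim that $\ell_{uv}$ is a linear combination of the loads of the $K$-bridges, where for $K=K_0$ the entries on $T$ are disregarded.

The claim implies the lemma. The pair loads of $K$ span a space of dimension $2|K|-3$, which gives $\operatorname{ex}(K)\ge0$ for $K\ne K_0$. For $K=K_0$, their restrictions span $\mathbb C^{K_0\setminus T}$. The restricted bridge loads also sum to zero, so $b(K_0)\ge2|K_0\setminus T|+1$.

The claim is trivial if $uv\in E$. Otherwise $x$ is typical for $H=G+uv$, has the same bodies there, and has two independent stresses. We form $Y,Y_0,S,S_0,P,W$ for $H$, using a positive stress $\omega^+$ as in Definition 3.1. By (2), $\dim S_0\le1$. Write $S=\operatorname{span}\{\mathbf 1,\sigma\}$, where $\sigma$ is chosen in $S_0$ if $S_0\ne0$.

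The vector $\omega/\omega^+\in S$ vanishes exactly on $uv$. Hence
$$\omega=\alpha(\sigma-\sigma_{uv}\mathbf 1)\,\omega^+\quad\text{for some }\alpha\ne0.\tag{5}$$
Let $X$ be the set of vertices whose incident links in $H$ carry at least two different values of $\sigma$. By (5), $u,v\in X\cup T$.

Multiplication by $\sigma$, followed by orthogonal projection onto $P$, is a symmetric operator on $P$. By Lemma 3.4, $P$ therefore has a basis of vectors $t$ satisfying
$$(\sigma-\lambda\mathbf 1)t\in S_0\tag{6}$$
for some real $\lambda$ depending on $t$. We use the following observation.

(∗) *Suppose that $t\in P$, that $(\sigma-\lambda\mathbf 1)t=0$, and that no non-zero self-stress vanishes on all links with $\sigma_e=\lambda$. Then the displacement $q\in\Pi$ belonging to $t$ vanishes on $X\cup T$.*

Indeed, $q$ is constant on each component of the subgraph formed by the links with $\sigma_e\ne\lambda$, and this subgraph covers $X$. Each component meets $T$, since otherwise the restriction of $\sigma-\lambda\mathbf 1$ to it would lie in $S_0$.

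*Case 1: $S_0=0$.* By (6) and (∗), we have $X\subseteq K_0$, and hence $K=K_0$. Thus $\sigma$ is constant on every $K_0$-bridge of $G$. By (5), so is $\omega^+/\omega$. The equilibrium equations for $\omega^+$ now prove the claim.

*Case 2: $S_0=\mathbb R\sigma$.* The support $C$ of $\sigma$ is connected, because $\dim S_0=1$. It contains $uv$, because $G$ has no non-zero self-stress. Let $V(C)$ be its vertex set, so that $X\subseteq V(C)$. Relation (6) reads
$$(\sigma-\lambda\mathbf 1)t=\beta\sigma.$$
We first show that $\lambda\beta=0$.

Suppose that $\lambda\ne0$ and, after scaling, $\beta=1$. Then $t\in P[C]$. Put $k=\dim P[C]$, and note that $W[C]=\mathbb R\sigma\oplus P[C]$. Multiplication by $\sigma$ is injective on $\mathbb R^C$, so Lemma 3.4(a) gives $\dim(Y|_C)_{\mathbb R}\le k+1$.

Let $S_C$ be the space of vectors in $\mathbb R^C$ orthogonal to $Y_0[C]$. Applying Lemma 2.1 to $Y|_C$ and to $Y_0[C]$, we get
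$$\dim(Y|_C)_{\mathbb R}-1=2\dim_{\mathbb C}Y|_C-|C|,\qquad k-\dim S_C=2\dim_{\mathbb C}Y_0[C]-|C|.$$
It follows that
$$\dim S_C\ge2\big(\dim_{\mathbb C}Y|_C-\dim_{\mathbb C}Y_0[C]\big)\ge4.$$
For the last inequality, observe that the restrictions of $\mathbf 1$ and $(\bar x_e/x_e)$ to $C$ lie in $Y|_C$ and are orthogonal to $Y_0[C]$. They are linearly independent, because $C$ contains two adjacent links and these are not parallel.

We can therefore choose $\varrho\in S_C$ that is orthogonal to $\sigma$ and not constant on $C$. Then $\varrho\perp W[C]$. For $t'\in P[C]$, Lemma 3.4 places both $\varrho t'$ and $\sigma t'$ in $W[C]$, and
$$\langle\varrho t',\sigma\rangle=\langle\sigma t',\varrho\rangle=0.$$
Thus $\varrho P[C]\subseteq P[C]$.

Let $D$ be a level set of $\varrho$ with $\emptyset\ne D\ne C$. On $C$, the indicator vectors $\mathbf 1_D$ and $\mathbf 1_{C\setminus D}$ are polynomials in $\varrho$, so multiplication by them preserves $P[C]$. By Lemma 3.4,
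$$\sigma\mathbf 1_D=(\sigma-\lambda\mathbf 1)(t\mathbf 1_D)\in W[C].$$
Hence $\sigma\mathbf 1_D-\gamma\sigma\in P[C]$ for some real $\gamma$. Multiplying by the two indicator vectors shows that $(1-\gamma)\sigma\mathbf 1_D$ and $\gamma\sigma\mathbf 1_{C\setminus D}$ belong to $P$. Both are then orthogonal to $\sigma$, which forces $\gamma=1$ and $\gamma=0$. This contradiction proves $\lambda\beta=0$.

Now let $t$ be a basis vector as in (6), with displacement $q$. If $\lambda=0$, then $t=\beta$ on $C$, so $q=c+\beta x$ on $V(C)$. If $\lambda\ne0$, then $\beta=0$. In this case $\sigma$ takes the value $\lambda$ on the support of $t$, so (∗) applies and $q$ vanishes on $X\cup T$. Therefore the set $X\cup(T\cap V(C))$ is rigid. It contains $u$ and $v$, and so it lies in $K$.

Consequently $\sigma$ is constant on the links meeting any given component of $G-K$, and this constant is zero if the component meets $T$. By (5), the self-stress $\sigma\omega^+$ consists of a non-zero coefficient on $uv$ and of multiples of $\omega$ on the $K$-bridges of $G$. Its equilibrium equations prove the claim. ∎

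To treat configurations with more stresses, we pass to a facet of the cone of non-negative stresses.

**Lemma 3.6.** *Let $s(x)\ge2$. Then there is a subnetwork $G'=(V',E')$ with $T\subseteq V'$ such that $x'=x|_{V'}$ is typical for $G'$ and has $s(x)-1$ independent stresses, $F=E\setminus E'$ is a single $V'$-bridge, and the set $A$ of vertices of $V'$ incident with $F$ is rigid in $G'$.*

*Proof.* The non-negative stresses form a pointed cone of dimension $s(x)$. Let $E'$ be the support of a relative interior point of a facet. Let $V'$ consist of $T$ and the vertices incident with $E'$. Then $x'$ is taut for $G'$ and has $s(x)-1$ independent stresses. Lemma 3.1(b) gives
$$\operatorname{td}(x)-\operatorname{td}(x')\ge|F|-1,$$
with equality only if $x'$ is typical.

The set $F$ is a union of $n\ge1$ bridges of $V'$. Let $\omega$ be a positive stress of $G$. The remaining coordinates of $x$ are rational functions of $x'$ and of the ratios of the entries of $\omega$ within each of these bridges. So the difference above is at most $|F|-n$. It follows that $n=1$, that $x'$ is typical, and that the $|F|-1$ ratios are algebraically independent over $\mathbb Q(x')$.

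On $V'\setminus T$, the load $\ell_F$ is balanced by links of $E'$. Hence
$$\operatorname{Im}\sum_{a\in A}\overline{\ell_F(a)}\,q_a=0$$
for every parallel displacement $q$ of $G'$. These displacements have a basis over $\mathbb Q(x')$, so the identity persists for all positive coefficients on $F$, with $x'$ fixed. By Remark 2.1, it holds with $\ell_{aa'}$ in place of $\ell_F$ for all distinct $a,a'\in A$. If $F$ is a single link, this is immediate. Thus the vertices of $A$ are pairwise linked in $G'$. ∎

**Theorem 3.1.** (upper bound) *Every typical configuration satisfies*
$$s(x)\le\Delta(G,x):=\operatorname{ex}_0(K_0)+\sum_{K\ne K_0}\operatorname{ex}(K),$$
*where the sum runs over the bodies other than the root.*

*Proof.* We use induction on $|E|$. The case $s(x)=1$ is Lemma 3.5. Otherwise take $G',F,A$ from Lemma 3.6, and let $K$ be the body of $G'$ containing $A$.

Let $K'\ne K$ be another body of $G'$. If an enclosed component $U'$ of $G'-K'$ meets $A$, then $A\subseteq U'\cup K'$ by (4). So adding $F$ does not join $U'$ to another component, and $b(K')$ does not decrease.

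If $F$ is a single link, the bodies of $G$ and $G'$ coincide, and $b(K)$ increases by one. Thus $\Delta(G,x)\ge\Delta(G',x')+1\ge s(x)$.

Otherwise $F$ is the set of links meeting the connected set $U=V\setminus V'$, and $\partial U=A$. By Lemma 3.3(a), the induction hypothesis applies to $G_U$. Let $R$ be its root. The parallel displacements of $G$ are the sums of those of $G_U$, extended by zero, and those of $G'$, extended to $U$ by the formula $c+\tau x$ valid on $A$.

Hence a pair inside $V'$ is linked in $G$ exactly when it is linked in $G'$, and likewise for $U\cup A$ and $G_U$. The body of $G$ containing $A$ is $K\cup R$, and by Lemma 3.3(b) it contains all remaining linked pairs. So the bodies of $G$ are $K\cup R$, the bodies $K'\ne K$ of $G'$, and the bodies $L\ne R$ of $G_U$.

Every $L$-bridge of $G_U$ is an $L$-bridge of $G$. Moreover,
$$b_G(K\cup R)=b_{G'}(K)+b_{G_U}(R),\qquad|K\cup R|=|K|+|R\setminus A|,$$
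and $K\cup R$ is the root of $G$ exactly when $K$ is the root of $G'$. Adding the contributions, we obtain
$$\Delta(G,x)\ge\Delta(G',x')+\Delta(G_U,x|_{U\cup A})\ge(s(x)-1)+1.\qquad∎$$

## 4 Critical networks in the Euclidean plane

A family of vertex sets $X_0,X_1,\dots,X_n$ with $T\subseteq X_0$ and $|X_i|\ge2$ is called *nested* if any two members satisfy one of the following conditions:

- the sets $E(X_i)$ and $E(X_j)$ are disjoint;
- after interchanging the indices if necessary, $j\ne0$ and $E(X_j)$ is contained in a single $X_i$-bridge.

**Theorem 4.1.** (min-max formula) *For every 3-anchored network,*
$$\min_{x\text{ taut}}s(x)=\max_{X_0,\dots,X_n\text{ nested}}\Big\{b(X_0)-2|X_0\setminus T|+\sum_{i=1}^n\big(b(X_i)-2|X_i|+3\big)\Big\}.$$
*The minimum is attained by every typical configuration, and the maximum by the family of its bodies.*

*Proof.* Take a taut configuration and a nested family. Lemma 2.2 provides a subspace of $S$ for $X_0$ and a subspace of $S_0$ for every other member. These subspaces are mutually orthogonal. Indeed, two vectors from different subspaces either have disjoint supports, or one of them lies in $S_0$ and the other is constant on its support, in which case (2) applies. This proves the inequality "$\ge$".

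By Lemma 3.1(a) and Theorem 3.1, it remains to show that the bodies of a typical configuration are nested, with $X_0=K_0$. Let $K\ne K'$ be bodies.

Suppose first that $K'$ meets an enclosed component $U$ of $G-K$. This always happens when $K=K_0$. Put $A=\partial U$. By (4), $K'\subseteq U\cup A$. Also $|K'\cap A|\le1$, so $K'\ne K_0$ and every link inside $K'$ meets $U$.

By Menger's theorem there are three disjoint paths from $A$ to $T$ that avoid $U$, and one of them avoids $K'$. So some vertex of $A\setminus K'$ lies in a component of $G-K'$ that is not enclosed. Since $A$ is rigid, (4) shows that no enclosed component of $G-K'$ meets $A$. Such a component cannot be disjoint from $U$, as it would then have at most one neighbour. So it is contained in $U$. Therefore $E(K')$ lies in the $K$-bridge belonging to $U$.

Suppose now that neither body meets an enclosed component of the complement of the other. A link in $E(K)\cap E(K')$ must then meet an enclosed component $U$ of $G-K$ and an enclosed component $U'$ of $G-K'$. As $U$ is connected and avoids $K'$, we get $U\subseteq U'$. The non-empty set $\partial U\setminus K'$ then lies in $K\cap U'$, a contradiction. Hence $E(K)$ and $E(K')$ are disjoint. ∎

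**Remark 4.1.** If an instance of positive value has an optimal dual solution that is non-zero on every link, then by Theorem 2.1 an optimal configuration $x$ is taut, and the optimal dual solutions form a polytope of dimension $s(x)-1$. Every typical configuration arises in this way. For a 3-anchored network, the least dimension of this polytope is therefore the maximum in Theorem 4.1 minus one.

A *subdivision* of a network is obtained by inserting any number of new facilities of degree two into its links.

**Theorem 4.2.** (critical networks) *A network is critical if and only if its links form a path between two existing facilities whose inner vertices are new, or it is a subdivision of a 3-anchored network satisfying*

*(i) $b(X)\le2|X|-3$ for all $X\subseteq V$ with $|X|\ge2$,*

*(ii) $b(X)\le2|X\setminus T|+1$ for all $X$ with $T\subseteq X\subseteq V$.*

*Proof.* We use Lemma 2.3(a) throughout. In a taut configuration, a new facility of degree two lies strictly between its neighbours, and the stress on one of its links determines the stress on the other. Inserting or suppressing such a vertex thus preserves tautness and the number of independent stresses.

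A straight path has one stress up to a factor. For a 3-anchored network satisfying (i) and (ii), the maximum in Theorem 4.1 is at most one. This proves sufficiency.

Conversely, let $x$ be taut with $s(x)=1$. By (2), there is no non-zero self-stress. In particular, no cycle has collinear vertices, since a constant force along the line, sent around the cycle, would give a self-stress.

Let $U\subseteq N$ be non-empty and connected with $|\partial U|\le2$. By (1), the links meeting $U$ are collinear, so they form a tree. The leaves of this tree lie in $\partial U$. Hence all vertices of $U$ have degree two.

Consider the maximal paths whose inner vertices are new facilities of degree two, including those that consist of a single link. They are straight, so each has distinct ends and no two have the same pair of ends. If one has both ends in $T$, it carries a stress of its own and must contain all links. Otherwise we replace each of these paths by a single link. By the preceding paragraph the resulting network is 3-anchored, and it has a taut configuration with one stress and no non-zero self-stress. Lemma 2.2 gives (i) and (ii). ∎

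Together with Lemma 2.3(b), this yields the following description of the index sets in the optimality conditions of [19].

**Corollary 4.1.** *Fix a network and distinct existing facilities in the Euclidean plane such that $(P^M)$ has positive value. For almost all weights, $(D^M)$ has a unique optimal solution, and its support is one of the networks of Theorem 4.2. Conversely, on each of these networks there is a non-empty open set of instances whose unique optimal dual solution is non-zero on every link.*

Conditions (i) and (ii) involve exponentially many sets, but they can be tested efficiently.

**Theorem 4.3.** (recognition) *One can decide in deterministic polynomial time whether a network is critical.*

*Proof.* By Theorem 4.2, after suppressing new facilities of degree two and testing connectivity, we may assume that $G$ is 3-anchored. Let $r(C)$ be the rank of $C\subseteq E$ in the cycle matroid of $G$. Let $u(D)$ be the number of components of $(V,E\setminus D)$ that do not meet $T$. Put $g(\emptyset)=0$ and
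$$g(C)=\max\Big\{\sum_{j=1}^n\big(2u(D_j)+1\big):\ D_1,\dots,D_n\text{ partition }C\text{ into non-empty sets}\Big\}.$$
We claim that $G$ is critical if and only if
$$g(E)\le2m+1\qquad\text{and}\qquad g(C)\le2r(C)-1\quad\text{for all }C\ne\emptyset.\tag{7}$$

Assume (7). Let $X$ be a set with $b(X)\ge1$, and let the enclosed components of $G-X$ have $h$ vertices in total. Partitioning $C=E(X)$ into its bridges gives $g(C)\ge b(X)+2h$, while $r(C)\le|X|+h-1$. This proves (i). If $T\subseteq X$, then $C=E$ and $h=m-|X\setminus T|$, which proves (ii).

Conversely, let $x$ be taut with $s(x)=1$. Then $\dim_{\mathbb C}Y|_C=r(C)$ and $\dim_{\mathbb C}Y_0[D]=u(D)$. Given a partition $D_1,\dots,D_n$ of $C$, put $Z=\bigoplus_jY_0[D_j]$ and $h=\sum_ju(D_j)$. The real vectors on $C$ that are constant on each part form an $n$-dimensional space, and they are orthogonal to $Z$.

For $C=E$, membership in $S$ therefore imposes at most $2(m-h)$ conditions on them. So $n-2(m-h)\le1$. For any non-empty $C$, membership in $S_0$ means orthogonality to the orthogonal complement of $Z$ in $Y|_C$. This complement contains the real vector $\mathbf 1_C$, which gives only one real condition. So there are at most $2(r(C)-h)-1$ conditions. As $S_0=0$, we get $n\le2(r(C)-h)-1$. This proves (7).

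The function $u$ is supermodular, since $m-u(D)$ is the rank of $E\setminus D$ in the cycle matroid of the graph obtained by identifying all vertices of $T$. Thus $-g$ is the Dilworth truncation of the submodular function $-2u-1$. Such a truncation is submodular and can be evaluated in polynomial time [16, Chapter 48]. So $2r-g$ is submodular, and its minimum over the sets containing a given link can be found in polynomial time [16, Chapter 45]. This decides (7). ∎

**Example 4.1.** For $m=1$, Theorem 4.2 gives the stars with two or three links, which is the classical statement about covering circles. For $m=2$ it gives the path, the subdivided star with three arms, and the networks in which two adjacent new facilities are each joined to two existing ones, at most one of which is shared.

Now take three existing facilities and six new ones $a_1,a_2,a_3,c_1,c_2,c_3$, where $a_i$ is joined to the $i$-th existing facility. We add nine links in two ways.

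First take the triangles $a_1a_2a_3$ and $c_1c_2c_3$ and the links $a_ic_i$. This network has $2m$ links and has no non-zero stress in a generic position. However, $X=\{a_1,a_2,a_3\}$ has $b(X)=4>2|X|-3$. So for all weights and all positions of the existing facilities, some link can be deleted without changing the optimal value.

Next take all nine links $a_ic_j$. The degrees are the same as before, but this network is critical. To see this directly, place the $c_j$ inside the triangle $a_1a_2a_3$, near the midpoints of its three sides. Their three bridge loads are then close to multiples of the three pair loads, so they are linearly independent. Place the existing facilities so that their links balance a positive combination of these loads. In any stress, the three outer forces sum to zero. They are therefore unique up to a common factor, and they determine all other forces.

**Geometrical interpretation.** An optimal dual solution is a system of forces pulling along the links. A group of new facilities enclosed by $X$ is in equilibrium, and it stays so when all its forces are multiplied by a common factor. However sparsely it is linked, the group thus acts on $X$ like one additional link. For this reason Laman's count of links has to be replaced by a count of bridges. Theorem 4.1 shows that, for 3-anchored networks in the Euclidean plane, this accounts for all the stresses that optimality forces.

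## References

[1] A. R. Berg, T. Jordán: A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid. J. Combin. Theory Ser. B 88 (2003), 77–97.

[2] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher: On the forces that cable webs under tension can support and how to design cable webs to channel stresses. arXiv:1810.12421.

[3] R. Connelly: Rigidity and energy. Invent. Math. 66 (1982), 11–33.

[4] R. Connelly: Generic global rigidity. Discrete Comput. Geom. 33 (2005), 549–563.

[5] R. Connelly, S. J. Gortler, L. Theran: Generically globally rigid graphs have generic universally rigid frameworks. Combinatorica 40 (2020), 1–37.

[6] P. M. Dearing, R. L. Francis: A network flow solution to a multifacility minimax location problem involving rectilinear distances. Transportation Sci. 8 (1974), 126–141.

[7] J. Elzinga, D. W. Hearn: Geometrical solutions for some minimax location problems. Transportation Sci. 6 (1972), 379–394.

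[8] J. Elzinga, D. W. Hearn, W. D. Randolph: Minimax multifacility location with Euclidean distances. Transportation Sci. 10 (1976), 321–336.

[9] R. L. Francis, T. J. Lowe, H. D. Ratliff: Distance constraints for tree network multifacility location problems. Oper. Res. 26 (1978), 570–596.

[10] S. J. Gortler, A. D. Healy, D. P. Thurston: Characterizing generic global rigidity. Amer. J. Math. 132 (2010), 897–939.

[11] B. Jackson, T. Jordán: Connected rigidity matroids and unique realizations of graphs. J. Combin. Theory Ser. B 94 (2005), 1–29.

[12] G. Laman: On graphs and rigidity of plane skeletal structures. J. Engrg. Math. 4 (1970), 331–340.

[13] N. Linial, L. Lovász, A. Wigderson: Rubber bands, convex embeddings and graph connectivity. Combinatorica 8 (1988), 91–102.

[14] L. Lovász, Y. Yemini: On generic rigidity in the plane. SIAM J. Algebraic Discrete Methods 3 (1982), 91–98.

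[15] H. Pollaczek-Geiringer: Über die Gliederung ebener Fachwerke. Z. Angew. Math. Mech. 7 (1927), 58–72.

[16] A. Schrijver: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin, 2003.

[17] B. Servatius, O. Shai, W. Whiteley: Geometric properties of Assur graphs. arXiv:0801.4113.

[18] W. T. Tutte: How to draw a graph. Proc. London Math. Soc. (3) 13 (1963), 743–767.

[19] G. Wanka, O. Wilfer: Multifacility minimax location problems via multi-composed optimization. Faculty of Mathematics, Chemnitz University of Technology.

[20] W. Whiteley: Some matroids from discrete applied geometry. Contemp. Math. 197 (1996), 171–311.
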